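# Finite Solution Graphs for the Most General Unifiers of Word Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding a word equation by Nielsen transformations enumerates its principal solutions, that is, its most general unifiers modulo associativity. The resulting tree is known to fold into a finite graph only for special classes of equations. Compression methods give a finite graph for every equation, but its paths need not give most general unifiers. We prove that for every finite system of word equations, with constants and without further constraints, one can compute a finite graph of substitutions that generates exactly the principal solutions, up to renaming. The same holds for the most general unifiers modulo associativity with a unit. The graph uses fresh variables and may generate a unifier more than once. We give no complexity bound for its construction.

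## 1 Introduction

The oldest method for solving a word equation $\Phi=\Psi$ compares the first symbols of the two sides. If these are different variables $x$ and $y$, it tries the Nielsen transformations $x\mapsto yx$, $y\mapsto xy$ and $x\mapsto y$, cancels the common prefix, and repeats. The successful branches of this tree give exactly the nonerasing *principal solutions* of Lentin [11], which form the minimal complete set of unifiers modulo associativity [18].

The tree is usually infinite. For quadratic equations it folds into a finite graph [13]. Nepeivoda [14] obtains this folding by specializing an interpreter of substitution sequences. By adding rules that split equations and count symbols, she also gets finite graphs for one-variable equations and for strictly regular-ordered equations with repetitions. Her work suggests a question that does not depend on the interpreter. Can the output of the tree always be produced by a finite graph?

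The known graphs for arbitrary equations [16, 10, 3] do not answer this. They cover all solutions, but an arbitrary path is only guaranteed to give a solution. For instance, the substitutions $x\mapsto u^i$, $y\mapsto u^j$ cover the solutions of $xy=yx$, while for positive $i,j$ they are principal only if $\gcd(i,j)=1$. A graph for principal solutions must verify that every coincidence of letters is forced by the equation.

This paper proves the following.

1. The principal solutions of any system of word equations are generated by a computable finite graph (Theorem 1). Hence they are the outputs of a regular set of programs in the three narrowings of [14], if fresh variables are allowed.
2. Every principal solution is reached by an unfolding whose systems have size $O(n^2)$ between rounds, where $n$ is the input size. The long rounds concern periodic words, and we describe them by a finite-state Euclidean algorithm.
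3. Regular properties of principal solutions are decidable, and the most general unifiers modulo associativity with a unit also have a finite graph.

The proof does not use Makanin's theorem, recompression, or a bound on the exponent of periodicity.

Sec. 2 fixes the notation. Sec. 3 introduces the transformations, and Sec. 4 gives the order in which they are applied. The results are in Sec. 5. Sec. 6 discusses them and earlier work, and Sec. 7 concludes. The detailed proofs of the propositions and lemmas are in the Appendix.

## 2 Preliminaries

A *system* over a finite alphabet $X$ is a finite list of equations $\Phi=\Psi$ with $\Phi,\Psi\in X^*$. Its *size* is $|X|$ plus the number of equations plus the total length of their sides.

A *substitution* is a morphism $\sigma\colon X^*\to Y^*$. We write it on the right, so $\varphi\psi$ applies $\varphi$ first. It is a *solution* if $\Phi\sigma=\Psi\sigma$ for every equation. Its *letters* are the symbols occurring in the words $x\sigma$, and its *length type* is $(|x\sigma|)_{x\in X}$. A *renaming* maps the letters injectively to letters.

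### 2.1 Principal and Generic Solutions

**Definition 1.** A solution $\sigma$ is *principal* if, whenever $\sigma=\tau\theta$ with $\tau$ a solution and $\theta$ nonerasing, $\theta$ is a renaming of the letters of $\tau$. It is *generic* if every solution of the same length type is $\sigma\theta$ for a letter-to-letter $\theta$.

We use two known facts [8, Theorem 1 and Lemma 2]. Every solution is $\sigma\theta$, where $\theta$ is nonerasing and $\sigma$ is principal and unique up to renaming. If $\sigma$ is principal, the vectors $(|x\sigma|_a)_{x\in X}$, one for each letter $a$, are linearly independent.

A length type is *balanced* if it gives equal lengths to the two sides of each equation. The equations then align positions in the values of the variables. The generic solution gives each connected class of positions its own letter.

Two letters $a,b$ of $\sigma$ form a *rigid pair* if, in the words $x\sigma$, every $a$ is followed by $b$ and every $b$ is preceded by $a$.

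**Proposition 1.** *A solution is principal iff it is generic and has no rigid pair.*

In a system with constants $A\subseteq X$, all substitutions must fix $A$. Suppose that we read the constants as variables, that $\sigma=\tau\theta$ fixes $A$, and that $\theta$ is nonerasing. Then $\tau$ fixes $A$ after a renaming. So the principal solutions with constants are those principal solutions of the constant-free reading that fix $A$. We therefore treat constants as variables until Sec. 5.3.

### 2.2 Substitution Graphs

A *substitution graph* is a finite directed graph with initial and final nodes. Each node $v$ has a finite alphabet $X_v$, and an arc from $u$ to $v$ carries a substitution $X_u^*\to X_v^*$. The initial nodes share one alphabet, and so do the final nodes. The graph *generates* the compositions along the paths from initial to final nodes. A set generated in this way is *rational*.

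We identify $z\in\mathbb N^d$ with the substitution $x_i\mapsto a^{z_i}$, and speak of rational sets of vectors in this sense. Such sets need not be semilinear. For them, the arcs may be regarded as nonnegative integer matrices.

**Proposition 2.** *Rational sets are effectively closed under the following operations:*

1. *finite union, composition, and the use of rational sets as arc labels;*
2. *restriction by a Boolean combination of conditions $x\sigma\in R$, with $R$ regular;*
3. *replacement of each $x\sigma$ by its image under a complete deterministic sequential transducer, which may depend on $x$ and have an initial output.*

In particular, we can select the vectors divisible by a given integer and divide them by it.

## 3 Transformations of Word Equations

### 3.1 Exact Substitutions

A substitution $\varphi$ is *exact* from a system $F$ to a system $F'$ if $\varphi\tau$ is a generic solution of $F$ for every generic solution $\tau$ of $F'$. Exact substitutions compose. To *split* an equation $\Phi_1\Phi_2=\Psi_1\Psi_2$ is to replace it by $\Phi_1=\Psi_1$ and $\Phi_2=\Psi_2$.

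**Proposition 3.**

1. *The identity is exact from a system to any system obtained from it by splitting.*
2. *A generic solution $\gamma$ of $P$ is exact from $P\cup F$ to $F\gamma$.*

A *cutting* is a substitution in whose images, taken together, no letter occurs twice. The cuttings are the generic solutions of the empty system. Hence a cutting $\varphi$ is exact from $F$ to $F\varphi$. Also, a generic solution followed by a cutting is generic. In particular, erasing letters preserves genericity.

### 3.2 Frames

Frames are certificates that a subsystem forces periodicity.

**Definition 2.** A *frame* for a system $P$ over $X$ consists of finitely many words over $X$, called *hosts*, and finitely many *links*. A link is an ordered pair of occurrences of factors in hosts, called its *ends*. We require the following.

- Read as equations, the links have the same solutions as $P$.
- Any two occurrences of the same variable in the hosts form a link.
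- The hosts are arranged in a forest. Each non-root host has an *anchor*, which is a link between the whole host and a factor of its parent.
- Each root has a *root link* between one of its prefixes and one of its suffixes. These may be empty.

A balanced length type turns each host into a row of cells. Each link then has a length and a *shift*, the difference between the starting offsets of its ends in their hosts. Let $G_L$ be the graph on the hosts whose edges are the anchors, the root links and all links of length at least $L$. Let $\pi_L(H)$ be the gcd of the total shifts of the closed walks through $H$ in $G_L$. A link traversed backwards contributes the opposite shift.

**Definition 3.** The length type is *$(B,c)$-flat* if $0<\pi_L(H)\le L/c$ for every $L\ge B$ and every root $H$ of length at least $B$.

## 4 Unfolding Scheme

Fix a system $E$ of size $n$ and a generic solution $\sigma$. On one line of $N$ cells, write a *master copy* of each word $x\sigma$, and then the words $\Phi\sigma$ and $\Psi\sigma$ for all equations. A *segment* is a master copy or the interval produced by one occurrence of a variable.

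A *pairing* matches two intervals of equal length cell by cell. We pair each occurrence with its master copy, and each left-hand side with its right-hand side. There are at most $n$ segments and at most $n$ pairings.

The *$L$-window* $(q,L)$ is the interval of $L$ cells starting at cell $q$. A *step* moves a window contained in one interval of a pairing to the matching place in the other. Windows joined by a chain of steps are *equivalent*. Corresponding subwindows of equivalent windows are equivalent.

We glue the matched pairs of each pairing from left to right. The two suffixes not yet glued are its *tails*. The *label* of a cell is its class under the pairs glued so far. Initially nothing is glued. We perform the following round for $L=N,N-1,\dots,1$.

- **Group.** Consider the pairings whose tails have length at least $L$. Two of them are *adjacent* if their tails contain equivalent $L$-windows. Form the connected components.
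- **Freeze.** A component is *frozen* if some $L$-window in its tails is equivalent to two windows $(q,L)$ and $(q+d,L)$ with $0<d\le L/24$.
- **Release.** Every pairing of the other components is *released*: it is glued until its tails have length $L-1$.

Nothing is frozen in round 1. At the end, therefore, everything is glued and the labels are the letters of $\sigma$.

A label is *marked* if it is the label of the first cell of a segment or of a tail. At any time there are at most $3n$ marked labels.

**Proposition 4.** *Let $Z$ be a set of labels containing the marked ones. Cut the line into blocks before every cell with a label in $Z$. Then the label word of a block is determined by its first label, and mapping each label in $Z$ to this word is a cutting.*

We name a block by its first label. Let $F_L$ be the system after round $L$ whose variables are the marked labels. Its equations are the pairs of nonempty tails, written as words of blocks.

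Let $F_{N+1}$ be the corresponding system before the first round. It is obtained from $E$ by erasing some variables, replacing each remaining occurrence by a fresh copy, and equating each copy with its master variable. Call such a system *initial*. The substitution sending $x$ to its master variable, or to $\varepsilon$ if $x$ is erased, is exact. Indeed, the solutions of $E$ that erase the chosen variables correspond to the solutions of the initial system by copying.

## 5 Results of Unfolding

### 5.1 Size of the Systems

Call a system *small* if it has at most $n$ equations, at most $3n$ variables, and sides of length at most $72n$.

**Lemma 1.** *Every system $F_L$ is small.*

The reason is that a label last changed in round $L$ has its cells more than $L/24$ apart. It can occur in a tail only among the last $L-1$ cells. See Appendix A.2.

### 5.2 Description of a Round

A pairing may stay frozen for a long time, so one round can apply an arbitrarily large substitution. The next two lemmas control these substitutions.

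Call a frame for $P$ *$K$-bounded* if its description has length at most $K$, its links include the equations of $P$, and each link follows from $P$ in at most $K$ rewriting steps. For given $P$ and $K$, these frames can be listed.

**Lemma 2.** *Put $B=6912n$. There is a number $K$, computable from $n$, such that each $F_\ell$ is obtained from $F_{\ell+1}$ as follows.*

1. *Apply a cutting with at most $K$ letters and split equations, obtaining $P\cup F$.*
2. *Apply a generic solution $\gamma$ of $P$ with $F\gamma=F_\ell$. The length type of $\gamma$ is $(B,3)$-flat for some $K$-bounded frame for $P$.*

*The composite maps the block word of each master copy before the round to its block word after the round.*

The released tails were frozen at every larger scale up to their own length, and the witnesses of freezing give the closed walks needed for flatness. See Appendix A.4.

**Lemma 3.** *Given a frame for $P$, an alphabet $Y$ and an integer $B>\max(|Y|,1)$, one can compute a rational set of generic solutions of $P$ that contains every generic solution into $Y^*$ with a $(B,3)$-flat length type.*

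We process the links from the longest to the shortest. By the theorem of Fine and Wilf, genericity then reduces to inequalities between gcds and lengths. These are verified by a Euclidean algorithm, which stops before it can enlarge the remaining constraints beyond a fixed bound. See Appendix A.3.

### 5.3 The Solution Graph

**Theorem 1.** *Given a finite system of word equations with constants, one can compute a substitution graph that generates only principal solutions, and generates every principal solution up to renaming.*

*Proof.* Read the constants as variables. Take as nodes the input system $E$, which is the initial node, and all small systems over subsets of a fixed alphabet of $3n$ symbols. Join $E$ to each initial system as in Sec. 4. Join each empty system to a common final node by all renamings into $A$ together with $3n$ further letters.

For small systems $F'$ and $F''$, list all choices in item 1 of Lemma 2 that start from $F'$, and all $K$-bounded frames for the resulting $P$. For each choice take the rational set of Lemma 3, with the alphabet of $F''$ as $Y$. Restrict it by the condition $F\gamma=F''$. This condition leaves finitely many values for the variables occurring in $F$, so Proposition 2 applies. Precede the set by the cutting, and use it as the label of an arc from $F'$ to $F''$. By Proposition 2 the result can be expanded into a substitution graph.

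By Proposition 3, all substitutions between systems are exact. Hence every generated substitution is a generic solution of $E$.

Conversely, let $\sigma$ be principal. By Lemmas 1 and 2, its rounds give a path to the empty system $F_1$. Every final block is a single cell, because a longer block would give a rigid pair by Proposition 4. So this path generates $\sigma$ up to renaming.

Finally, keep the substitutions that fix $A$ and have no rigid pair. This is a Boolean combination of regular conditions. Propositions 1 and 2 finish the proof. ∎

### 5.4 Consequences

**Corollary 1.** *For every system, the minimal complete set of unifiers modulo associativity is effectively rational, up to renaming. It is the output of a regular set of sequences of narrowings $x\mapsto yx$, $x\mapsto ax$ and $x\mapsto\varepsilon$, where $a\in A$, over finitely many variables including fresh ones.*

*Proof.* Restrict Theorem 1 to nonerasing substitutions. After subdividing loops, we may assume that the two ends of each arc have disjoint alphabets. Replace each assignment $x\mapsto t_1\cdots t_r$ to a variable by $x\mapsto t_1x,\dots,x\mapsto t_rx,\ x\mapsto\varepsilon$. ∎

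**Corollary 2.** *It is decidable whether a system has a principal solution satisfying given regular conditions. For each $r$, the generic solutions with exactly $r$ letters, over a fixed alphabet, form an effectively rational set, and so do their length types.*

*Proof.* For the first claim, compose with all renamings into the alphabet of the conditions, apply Proposition 2 and test reachability. For the second, the proof of Proposition 1 and the remarks in Sec. 3.1 show that the generic solutions are the principal solutions followed by nonerasing cuttings. There are finitely many cuttings into a fixed alphabet, and having exactly $r$ letters is a Boolean combination of regular conditions. ∎

Thus one can compute which numbers of letters occur among the principal solutions. Also, for any system, the length types that force all positions to be equal are produced by a finite graph of nonnegative matrices. For $xy=yx$ this is the role of Euclid's algorithm.

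Modulo associativity with a unit, $\sigma$ is an instance of $\tau$ if $\sigma=\tau\theta$ for a possibly erasing $\theta$.

**Corollary 3.** *For every system, a minimal complete set of unifiers modulo associativity with a unit is effectively rational, up to renaming.*

The proof applies Corollary 2 to an auxiliary system whose positions are the gaps between letters. See Appendix A.5.

## 6 Discussion

Theorem 1 concerns the output of the Nielsen tree. It does not say that the deterministic interpreters of [14] terminate on every equation. Our graph guesses the splits and discards systems that are not small. The programs of Corollary 1 need not follow the first symbols of the first equation.

There are $2^{O(n^2\log n)}$ small systems. The subgraphs inserted between them by Lemma 3 may be much larger, and we prove only that they are computable.

### 6.1 Related Works

Makanin [12] proved satisfiability decidable. Jaffar [9] derived from his algorithm a procedure that enumerates a minimal complete set of unifiers and stops if the set is finite. Plandowski [16] and Jeż [10] constructed, in polynomial space, finite graphs that reach every minimal unifier. Ciobanu, Diekert and Elder [3], following Diekert, Jeż and Plandowski [4], proved that the set of all solutions is given by a rational set of endomorphisms, and so is an EDT0L language.

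These are the closest results. They have good complexity bounds, and [3, 4] also handle regular constraints. As far as we know, no earlier construction for arbitrary equations excludes the non-principal solutions. The Nielsen transformation itself has recently been extended with powers and Parikh images [5].

Several ideas here are borrowed. Classes of positions are a standard tool; see [17]. Pairings appear as the bases of Makanin's generalized equations, and in the algorithm of Agol, Hass and Thurston [1], which counts classes for one given length vector. That close equivalent windows force periodicity is central to Makanin's argument. Descending through window lengths resembles the factorizations of Plandowski [15]. Proposition 2 is standard for EDT0L systems [19], and the chamber decomposition in Proposition 8 is familiar from fiber polytopes [2].

## 7 Conclusion

The most general unifiers of any system of word equations have an exact finite description. It comes from consuming the equations from left to right and postponing the parts in which a short period has been forced. We leave open whether the graph can be built in polynomial space, and whether it can be made to generate each unifier only once.

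## Appendix

### A.1 Proofs of the Basic Propositions

*Proof of Proposition 1.* A principal solution is a letter-to-letter image of the generic solution of its length type, so it is a renaming of that solution. If it had a rigid pair $a,b$, it would be the image under $a\mapsto ab$ of the solution obtained by erasing $b$. This contradicts principality.

Conversely, let $\sigma=\tau\theta$ be generic, with $\tau$ a solution and $\theta$ nonerasing. Let $\theta'$ be a cutting with the same lengths as $\theta$. Each of $\sigma$ and $\tau\theta'$ is a letter-to-letter image of the other. So $\theta$ is itself a cutting on the letters of $\tau$. An image of length at least two would begin with a rigid pair. Without rigid pairs, $\theta$ is therefore a renaming. ∎

*Proof of Proposition 2.* Item 1 is immediate.

For item 2, let a morphism $\mu$ to a finite monoid $M$ recognize all the conditions. Replace each node $v$ by the pairs $(v,\mu_v)$, where $\mu_v\colon X_v^*\to M$. Keep an arc $\varphi$ from $(u,\mu_u)$ to $(v,\mu_v)$ iff $\mu_u=\varphi\mu_v$. Require $\mu_v=\mu$ at final nodes, and test the conditions at initial nodes.

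For item 3, do the same with the transition monoid of the transducers. Replace each symbol $y$ by the pairs $(s,y)$, where $s$ is a state. An assignment $y\mapsto y_1\cdots y_r$ on an arc into $(v,\mu_v)$ becomes
$$(s,y)\mapsto(s_1,y_1)\cdots(s_r,y_r),\qquad s_1=s,\quad s_{i+1}=s_i\cdot(y_i\mu_v).$$
A new first arc supplies the initial states, and a new last arc writes the outputs. Initial outputs are represented by extra symbols, carried unchanged to the last arc. ∎

*Proof of Proposition 3.* For item 1, a solution of the unsplit system solves the split system whenever its length type is balanced for the latter. So the two systems have the same solutions of such length types.

For item 2, let $\tau$ be a generic solution of $F\gamma$. Clearly $\gamma\tau$ solves $P\cup F$. Let $\sigma$ be any solution of the same length type. Factor each $x\sigma$ along the word $x\gamma$, giving length $|y\tau|$ to the factor at a letter $y$.

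The two sides of an equation of $P$ are factored identically. Regarding the factors as letters, we get a solution of $P$ with the length type of $\gamma$. As $\gamma$ is generic, each factor depends only on $y$. Thus $\sigma=\gamma\tau'$, where $\tau'$ solves $F\gamma$ and has the length type of $\tau$. Hence $\tau'=\tau\theta$ for a letter-to-letter $\theta$. ∎

*Proof of Proposition 4.* The intervals of a pairing begin and end at segment boundaries. Let $q,q'$ be a glued pair. If $q+1$ has an unmarked label, then $q+1,q'+1$ is a glued pair. If $q$ has an unmarked label, then $q-1,q'-1$ is a glued pair.

By induction along chains, both implications hold with "have equal labels" in place of "is a glued pair". The first shows that the first label determines the block. The second shows that cells with equal labels lie at equal offsets in blocks with equal first labels. ∎

### A.2 Proofs and Auxiliary Propositions on the Size of the Systems

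**Proposition 5.** *Let $(q,L)$ be equivalent to a window in a tail that is released in round $L$. Then every tail containing a window equivalent to $(q,L)$ is released in that round. After the round:*

- *the cells with the label of $q$ are the first cells of the windows equivalent to $(q,L)$;*
- *these cells are more than $L/24$ apart;*
- *none of these windows lies in a tail.*

*Proof.* All such tails belong to one component, which is not frozen. This gives the first assertion and the separation. After the round these tails have length $L-1$, so none of the windows lies in a tail. Hence every step between the windows has its first pair glued. Conversely, every pair glued so far is the first pair of a step of $L$-windows. ∎

**Proposition 6.** *Between rounds, let a window $I$ be equivalent to a window contained in a current tail. Then each label occurs in $I$ at most 24 times.*

*Proof.* Consider a label carried by more than one cell. Let $L$ be the last round in which a pair of its cells was glued. The label has not changed since, so Proposition 5 describes it.

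Suppose that a cell $r$ has this label and $(r,L)\subseteq I$. Then $(r,L)$ is equivalent to a window in a current tail. Since tails only shrink, this contradicts Proposition 5. So the label occurs only among the last $L-1$ cells of $I$, at distances greater than $L/24$. ∎

*Proof of Lemma 1.* Apply Proposition 6 to each tail and to the at most $3n$ marked labels. ∎

### A.3 Proofs and Auxiliary Propositions on Frames

Fix a frame and a balanced length type. We group the hosts into *clusters*. Each cluster has a *modulus*, and each of its cells has an integer *coordinate*.

Initially the clusters are the trees, and the anchors and root links count as *absorbed*. The coordinate of a cell is the position in the root to which the anchors send it. The modulus is the absolute value of the shift of the root link.

To absorb a further link, whose ends start at coordinates $o'$ and $o''$, do the following.

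- If both ends lie in one cluster, replace its modulus by the gcd of the modulus and $o'-o''$.
- Otherwise add $o'-o''$ to the coordinates in the second cluster, merge the clusters, and take the gcd of their moduli.

The absorption of a link of length $w$ is *safe* if, just before it, the moduli at both ends lie in $(0,w/2]$.

The anchors and the merging links form a spanning forest along which coordinates agree. Therefore the modulus of a cluster is always the gcd of the total shifts of its closed walks of absorbed links.

**Proposition 7.**

1. *After a sequence of safe absorptions, two cells are connected by absorbed links iff they lie in one cluster and their coordinates are congruent modulo its modulus.*
2. *For a $(B,3)$-flat length type with $B\ge2$, it is safe to absorb the remaining links of length at least $B$ in order of nonincreasing length. The final moduli are the numbers $\pi_B(H)$.*

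*Proof.* Item 1 holds initially, and absorbed links always join congruent cells. Consider a safe absorption. Each end of the link contains all residues of its cluster. If there is one cluster, the link therefore joins every residue $c$ to $c+o''-o'$, as required.

Suppose there are two clusters, with moduli $p$ and $p'$. The word of new classes along the link has periods $p$ and $p'$, and length at least $p+p'$. By the theorem of Fine and Wilf [6], such a word has period $\gcd(p,p')$. Every cell of the two clusters is connected to a congruent cell of the link. This proves item 1.

For item 2, consider an end of a link of length $w\ge B$. The root $H$ of its tree has length at least $w$. All edges of $G_{w+1}$ have already been absorbed. So the current modulus divides $\pi_{w+1}(H)$, and $0<\pi_{w+1}(H)\le(w+1)/3\le w/2$. ∎

We now isolate the arithmetic. A *gcd problem* consists of the following data, with rational coefficients throughout.

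- There are finitely many clusters, with disjoint sets of nonnegative unknowns. Each cluster has finitely many homogeneous linear equations and finitely many linear *period forms*.
- There is a sequence of links. Each end of a link belongs to a cluster and has two linear forms in its unknowns: a *length form* with nonnegative coefficients, and a *coordinate form*.
- Some ends are declared *exempt*.

Given values of the unknowns, the initial modulus of a cluster is the gcd of the values of its period forms. The gcd of rational numbers means the nonnegative generator of the group they generate. The links are absorbed in order, by the rules above.

A vector is *accepted* if:

- it satisfies the equations;
- the two ends of each link have equal lengths;
- just before a link of length $w$ is absorbed, the modulus at each of its non-exempt ends lies in $(0,w/2]$.

It is *sorted* if the lengths of the links are nonincreasing. Both properties are invariant under positive scaling.

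**Proposition 8.** *For a gcd problem one can compute a rational set of accepted integer vectors that contains all sorted accepted integer vectors.*

*Proof.* We use induction on the number of links plus the number of non-exempt ends.

Without links, the accepted integer vectors are the nonnegative solutions of a homogeneous linear system. They form a monoid with a computable finite generating set, and hence a rational set.

If both ends of the first link are exempt, absorb it symbolically. That is, add the equation between its length forms. Then either add a period form, or merge two clusters and translate the coordinate forms. The new problem has the same accepted vectors and fewer links.

Otherwise let $e$ be a non-exempt end of the first link, with length form $w$. Let $C$ be the cone of nonnegative solutions of the equations of its cluster. Let $h$ be the linear map to $\mathbb Q^\rho$ given by the period forms. We change only the unknowns of this cluster, and suppress the others in the notation.

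*Step 1: a normal form.* Choose a complete unimodular fan in $\mathbb Q^\rho$ such that $h(C')$ is a union of its cones for each face $C'$ of $C$. Unimodular means that each cone is generated by part of a basis of $\mathbb Z^\rho$. Every rational fan has such a refinement, which can be constructed [7, Sec. 2.6].

Let $z\in C$, and let $h(z)=\sum_i s_ir_i$ lie in the relative interior of a cone $\Delta$ with primitive generators $r_1,\dots,r_k$. The fiber of $h$ in $C$ through $z$ is a pointed polyhedron. So $z$ is a convex combination of its vertices plus an element of $C\cap\ker h$.

Each vertex lies in a face $C'$ on whose span $h$ is injective. Since $h(z)\in h(C')$, we have $\Delta\subseteq h(C')$. The vertex is therefore $\sum_i s_iv_i$, where $v_i$ is the unique preimage of $r_i$ in $C'$.

Form a matrix $V$, depending only on $\Delta$, with the following columns. First take generators of $C\cap\ker h$. Then, as *group* $i$, take the preimages of $r_i$ in all faces on whose span $h$ is injective. We have shown that $z=Vy$ for some $y\ge0$. By Carathéodory's theorem, $y$ can be supported on independent columns. For integer $z$, its entries then have a computable common denominator that does not depend on $z$.

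Conversely, let $y\ge0$ be arbitrary, and let $s_i$ be the sum of its entries in group $i$. Then $Vy\in C$, and the modulus of $Vy$ is $\gcd(s_1,\dots,s_k)$ by unimodularity. We treat each $\Delta$ separately, discarding it if $k=0$ or some group is empty.

*Step 2: the Euclidean algorithm.* Order the unknowns in each group, and view them as consecutive pieces of the interval $[0,s_i]$. Pieces of length zero are allowed.

To *subtract* group $i$ from a group $j$ with $s_j\ge s_i$, superimpose the two subdivisions. The pieces of $[0,s_i]$ become the new group $i$, and the remaining pieces become the new group $j$. The number of unknowns is unchanged. There are finitely many orders of the division points. Each order expresses the old unknowns as sums of new ones, and each new unknown is used at most twice.

The lattice $\Lambda$ of linear forms generated by the group sums is unchanged by a subtraction. Every old partial sum of a group is a new partial sum modulo $\Lambda$. So after any number of subtractions, every original unknown in a group is, modulo $\Lambda$, a difference of two current partial sums.

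Let $c$ bound the sum of the coefficients of each length form of the cluster, written in the unknowns $y$. We obtain two facts.

- (a) Each coordinate form has only finitely many possible expressions modulo $\Lambda$. Here we use that its original coefficients have a fixed common denominator.
- (b) In each length form, two coefficients from the same group differ by at most $2c$.

Build a graph whose nodes record the grouping, the length forms, and the coordinate forms modulo $\Lambda$. Its arcs are the subtractions, labelled by their matrices. Start from the unknowns $y$, and keep only nodes in which all length coefficients are below $4c+4$. These coefficients have bounded denominators, so by (a) the graph is finite.

Take a sorted accepted integer vector. Perform subtractions between groups with positive sums until some $s_i$ lies in $(0,w/2]$. This process stops. The total of the sums decreases and has a bounded denominator, and if only one positive sum remains, it equals the modulus.

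Before the stop, all positive sums exceed $w/2$. All length forms have value at most $w$, because the vector is sorted. Suppose a length form had a coefficient at least $2c+2$ in a group with positive sum $s_i$. By (b), its value would be at least $2s_i>w$, which is impossible. So the next subtraction produces coefficients below $4c+4$ in the two groups involved, and it leaves the others unchanged. The whole run is therefore a path in our graph.

*Step 3: the induction.* For each node and each $i$, form a new problem. Its cluster has the current unknowns and a slack unknown $t$, the equation $w=2s_i+t$, and the period forms $s_1,\dots,s_k$. Its length and coordinate forms are those of the node. The choice of representatives modulo $\Lambda$ affects no later modulus. Declare $e$ exempt.

Apply the induction hypothesis, and keep the vectors with $s_i>0$. Map them back by $VM$, where $M$ ranges over the products along paths to the node. Every resulting vector is accepted for the original problem, since the modulus at $e$ divides $s_i\in(0,w/2]$.

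By Steps 1 and 2, every sorted accepted integer vector $z$ comes from a sorted accepted vector of a new problem, with bounded denominators. After clearing these denominators and those of $V$, we have a rational set of accepted integer vectors. It contains $Dz$ for all such $z$, for a computable $D$. Select the vectors divisible by $D$ and divide by $D$. ∎

*Proof of Lemma 3.* Consider a generic solution into $Y^*$ with a $(B,3)$-flat length type. Call a variable *long* if its length is at least $B$, and *short* otherwise. Its *record* consists of:

- the links absorbed in Proposition 7(2), in order;
- the lengths of the short variables, and the set of long variables with their lengths modulo $B!$;
- the final modulus $p\in[1,B/3]$ of each cluster containing a long variable.

Such a record has three properties that can be checked from the record alone.

- Every long variable occurs in a host. Indeed, other variables have images with distinct letters, and $B>|Y|$.
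- Every unabsorbed link contains only short variables and has ends of equal length.
- Each recorded $p$ divides the total shifts of the closed walks in its cluster.

List all possible records with these properties, and fix one. Form a gcd problem with one unknown for each occurrence of a variable in a host. Its clusters are the trees. Its equations equate the end lengths of the anchors and root links, and its period forms are the shifts of the root links. Its links are the recorded ones, and no end is exempt.

For each recorded $p$, in nonincreasing order, append a dummy link. Both its ends lie in one tree of the corresponding final cluster, have coordinate form 0, and have the same fresh unknown as their length form.

Apply Proposition 8. Keep the vectors that agree with the recorded information on lengths and give each dummy link the length $2p$. By Proposition 7(2), the set still contains every flat length type with this record.

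Every vector kept defines a balanced length type, and its absorptions are safe. The final modulus of a cluster with a long variable lies in $(0,p]$ because of the dummy link. It is divisible by $p$ because of the residues. So it equals $p$. In the other clusters all lengths are fixed.

By Proposition 7(1), the classes under the absorbed links are given by clusters and residues. The record determines the class at the start of each variable occurrence. It also determines how the unabsorbed links merge these classes.

Hence the generic solution has a fixed finite set of letters. It maps each short variable to a fixed word, and each long variable to a prefix of a fixed infinite periodic word. For each injective naming of the letters in $Y$, Proposition 2(3) turns our set of vectors into the corresponding generic solutions. Take the union over all records and namings. ∎

### A.4 Proof of Lemma 2

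Fix round $\ell$, and let $J$ be the set of pairings released in it. Labels and tails refer to the moment before the round, unless we speak of *new* labels. For $j\in J$, let $R_j,R'_j$ be the tails and let $f_j$ be their length.

A window of length $L\ge\ell$ is *good* if it is equivalent to a window in one of these tails. Its *head* consists of its first $L-\ell+1$ cells. The round glues the head $T_j$ of $R_j$ to the head $T'_j$ of $R'_j$.

Every cell in the head of a good window starts a good $\ell$-window. So Proposition 5 gives the first of three observations.

**(O1)** A tail containing a good window belongs to $J$. For a cell in a good head, the cells with its new label are more than $\ell/24$ apart.

**(O2)** Let $j\in J$ and $\ell<L\le f_j$. Then $j$ was frozen in round $L$. All members of its component in that round belong to $J$, and their tails have not changed since.

Indeed, a release in any of the rounds $L,\dots,\ell+1$ would have made the tails of $j$ shorter than $L$. Adjacency between unchanged tails passes to shorter windows. So the other members stay in the component of $j$ through round $\ell$.

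Call a step *closed* if its first pair is glued, and *open* otherwise. An open step of a good window goes between $R_i$ and $R'_i$ for some $i\in J$, and preserves the offset.

In the rest of the proof, *bounded* means bounded by a computable function of $n$.

**(O3)** A chain of good windows with at most $n$ open steps can be replaced by a bounded sequence of good windows with the same endpoints. In this sequence, consecutive windows either have equal label words or differ by a step.

Indeed, the first cells of the chain have at most $n+1$ labels. By Proposition 6, each window has at most $72n$ occurrences of marked labels. By Proposition 4, the sequence of these and the first label determine its label word, since the length is fixed. So there are boundedly many label words, and we can skip between repetitions.

*Hosts and anchors.* The heads $T_j,T'_j$ for $j\in J$ are hosts, and $T'_j$ is anchored to $T_j$. If $f_j<2\ell$, make $T_j$ a root with an empty root link. It has at most $\ell$ cells. For $f=f_j\ge2\ell$ there are two cases.

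1. The window $R_j$ is equivalent to a window in a longer tail. Choose a shortest chain to such a window, and anchor $T_j$ to its head. The open steps of this chain use tails of length exactly $f$, each pairing at most once. So (O3) applies.

2. There is no such window. By (O2), all tails in the component of $j$ in round $f$ then have length $f$ and are equivalent to $R_j$. That component was frozen. Hence $R_j$ is equivalent to windows $(q,f)$ and $(q+d,f)$ with $0<d\le f/24$. Shortest chains to them again have at most $n$ open steps. The heads of the two windows overlap. Add their union as a new root, called the *seed* of $j$, with the two heads as the ends of its root link. Anchor $T_j$ to the first head.

The anchors form a forest, because case 1 strictly increases the tail length.

*Further links.* A *jump* is a pair of windows of length at least $2\ell$, each in a specified tail of $J$, joined by a possibly empty chain of closed steps. Its *signature* consists of the two tails and the difference between the offsets of the windows in them.

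The first cells of a jump have equal labels, so they lie at equal offsets in their blocks. A tail has at most $72n$ blocks. Hence there are boundedly many signatures. For each signature, choose a jump with the longest windows, and link their heads. Observation (O3) applies to these chains too.

*The cutting and the splits.* Fix the bounded sequences given by (O3) for all the chosen chains. Enlarge the set of marked labels by boundedly many labels, so that all hosts and all heads in these sequences become unions of blocks. By Proposition 4, this is a cutting of $F_{\ell+1}$. By Proposition 6, all these intervals are words of bounded length in the resulting blocks.

Split the equation of each $j\in J$ after its head. Split it also at every place inside the head where both sides have a block boundary. Let $P$ consist of the pieces of the heads, and let $F$ consist of the remaining nonempty equations. Complete the frame by adding as links the equations of $P$ and all pairs of occurrences of the same variable in the hosts.

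We check that every link follows from $P$ in boundedly many rewriting steps. It suffices to compare the heads of consecutive windows in a sequence from (O3). Equal label words give equal block words. For a step, the glued parts of the two heads give equal block words. By (O1), the unglued parts are matching factors of some $T_i$ and $T'_i$. They begin and end at common block boundaries, so their equality is a product of equations of $P$. Thus the frame is $K$-bounded for a computable $K$.

Let $\gamma_0$ map each block to its word of new labels. The positions in the blocks are the old labels, and $P$ aligns exactly the pairs glued in this round. So $\gamma_0$ is a generic solution of $P$.

Let $\gamma$ be $\gamma_0$ followed by erasing the new labels that are unmarked after the round. Then $\gamma$ is generic and $F\gamma=F_\ell$. The master copies are mapped as the lemma states. It remains to prove flatness.

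*The length type of $\gamma_0$ is $(2\ell,6)$-flat.* A root $H$ with at least $2\ell$ cells is the seed of some $j$. Let $L\ge2\ell$, and put $L_1=L+\ell-1<2L$. If $f_j<2L_1$, the root link has a nonzero shift of absolute value at most $f_j/24<L/6$, and we are done. Suppose that $f_j\ge2L_1$.

A chain between two $L_1$-windows in tails of $J$ decomposes into jumps and open steps. Each jump is represented by a link with the same signature and of length at least $L_1-\ell+1=L$. Each open step is represented by an anchor of shift zero. So the chain gives a walk in $G_L$ whose total shift is the difference between the offsets of its first and last windows.

By (O2), $j$ was frozen in round $2L_1$. Hence some tail in its component of that round contains a window $(r,2L_1)$ equivalent to both $(q,2L_1)$ and $(q+d,2L_1)$, where
$$0<d\le 2L_1/24<L/6.$$
Then $(r,L_1)$ and $(r+d,L_1)$ are both equivalent to $(q+d,L_1)$. They lie in the same tail, so they give a closed walk of total shift $\pm d$ in $G_L$.

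The adjacencies of round $2L_1$, restricted to $L_1$-windows, connect this walk to $T_j$ and hence to $H$. Therefore $\pi_L(H)$ divides $d$.

*The length type of $\gamma$ is $(B,3)$-flat.* Say that a cell *survives* if its new label is marked. By (O1), any $2\ell$ consecutive cells of a host include at most $48\cdot3n=144n$ survivors. So a root $H$ with at least $B=48\cdot144n$ survivors has more than $2\ell$ cells.

Apply Proposition 7 to $\gamma_0$ with the bound $2\ell$. In the final cluster of $H$, the new label of a cell depends only on its coordinate modulo $p=\pi_{2\ell}(H)\le\ell/3$. By (O1), $p>\ell/24$. Let $r$ be the number of surviving residues. Then $1\le r\le144n$.

Erasing multiplies by $r/p$ the total shift of every closed walk through $H$ in $G_{2\ell}$. To see this, let $\nu(c)$ count, with sign, the surviving coordinates from $0$ up to but excluding $c$. Then $\nu(c+p)=\nu(c)+r$. The ends of each link of the walk start at congruent coordinates $o',o''$. The origins of the hosts cancel around the walk. So the total shift changes from $\sum(o'-o'')$ to
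$$\sum\bigl(\nu(o')-\nu(o'')\bigr)=\frac rp\sum(o'-o'').$$

Now let $L'\ge B$, and put $L=p\lceil L'/r\rceil$. Then $L\ge48p>2\ell$. Every link of length at least $L$ in this cluster has at least $L'$ survivors. Hence the value of $\pi_{L'}(H)$ for $\gamma$ divides the positive integer
$$\frac rp\,\pi_L(H)\le\frac{r\lceil L'/r\rceil}{6}\le\frac{L'}3,$$
where $\pi_L(H)$ is taken for $\gamma_0$. ∎

### A.5 Proof of Corollary 3

Let $\sigma,\tau$ be principal and $\sigma=\tau\theta$. Factor $\theta$ as an erasure of letters followed by a nonerasing substitution. The latter is a renaming, because $\sigma$ is principal. So on principal solutions, taking an instance means erasing letters. They have at most $|X|$ letters. Hence the *maximal* ones, which are not proper instances of others, form a minimal complete set.

An *insertion* into $\sigma$ is a solution that fixes the constants and becomes $\sigma$ when a fresh letter $c$ is erased. It is *trivial* if it equals $\sigma\theta$, where each $a\theta$ has the form $c^iac^j$. We claim that a principal $\sigma$ is maximal iff all its insertions are trivial.

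Suppose that $\sigma$ is a proper instance of a principal $\tau$. Erase all but one of the extra letters of $\tau$. The result is generic. It has no rigid pair, since its letters have linearly independent occurrence vectors. So it is principal, and is therefore a nontrivial insertion.

Conversely, let $\sigma$ be maximal. Write an insertion as $\tau\theta$, with $\tau$ principal and $\theta$ nonerasing. Then $\sigma$ is an instance of $\tau$, so we may take $\tau=\sigma$. Now $\theta$ followed by erasing $c$ is a renaming that fixes $\sigma$, and thus is the identity. So the insertion is trivial.

It remains to test this condition on a graph. Fix the set of erased variables, assuming that it empties both sides of an equation or neither. Delete these variables from $E$. Insert a fresh *junction variable* between every two neighbouring symbols of each side, and call the result $E'$.

The generic solutions $\sigma$ of $E$ that erase exactly the chosen variables correspond to generic solutions $\delta$ of $E'$. Here $|x\delta|=|x\sigma|-1$, and the junction variables have length 1. The positions of $x\delta$ are the inner gaps of $x\sigma$.

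Suppose that some letter of $\delta$ is not the value of a junction variable. The positions just left of its gaps then form a full class of $\sigma$, and so do the positions just right of them. This gives a rigid pair. So for principal $\sigma$, every letter of $\delta$ is a junction value, and there are at most $n$ letters. By Corollary 2 and Proposition 2, the generic $\delta$ with prescribed junction values and no other letters form a rational set.

Each position of $x\sigma$ is the first one or follows an inner gap. Take the letters of $\delta$ together with one symbol $b_x$ for each remaining variable. Identify $b_x$ with the value of each junction directly before $x$. Identify $b_x$ with $b_y$ whenever $x$ and $y$ start the two sides of an equation. The resulting classes are the letters of $\sigma$, and $x\sigma$ is the image of $b_x\,(x\delta)$. So, by Proposition 2, the corresponding $\sigma$ form a rational set. After naming the letters, keep the principal ones that fix the constants. Subdivide them according to the first and last letters of the words $x\sigma$.

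An insertion is specified by numbers of letters $c$. There is one number for each letter of $\delta$, one for each end of each nonempty $x\sigma$, and one for each erased variable. These numbers must satisfy linear equations at the junctions and at the ends of the equations, and must vanish at the ends of constants.

These linear equations and the condition of triviality depend only on the finite data already fixed. So "every insertion is trivial" is a single sentence of Presburger arithmetic for each of our rational sets. Take the union of the sets for which it is true. ∎
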